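# GENERIC SETS AND EXACT LEARNING THRESHOLDS IN CLASSICAL GEOMETRIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pęski shows that empirical risk minimization on a $G$-set is robustly consistent if the family of models shatters no copy of some generic set. This paper asks how many points of one fixed window a family may shatter before consistency can fail. The threshold is the size of the largest generic subset of the window. I find all generic sets when $G$ is the group of affine isometries of a quadratic or symplectic space over a prime field. A set is generic if and only if it is Ramsey, and if and only if it is congruent to a set of anagrams. For a binary window of dimension $2m$, the threshold is exactly $\binom{2m+1}{m}$. In odd characteristic $p$, it is $p^{2m}$ for a symplectic form and has order $p^{2m-1}/\sqrt m$ for a quadratic form.

*Key words and phrases.* Empirical risk minimization, $G$-dimension, generic sets, density Ramsey theory.

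## 1. INTRODUCTION

A statistician sees binary outcomes on a small random fraction of a large set of indices and has to predict the others. She picks, from a family of models, the one that fits her sample best. Pęski (n.d.) studies this procedure, empirical risk minimization (ERM), when a group $G$ acts on the indices. He calls a finite set *generic* if every dense subset of a large world contains a copy of it. ERM is consistent if the family shatters no copy of some generic set.

Suppose that the statistician can check only one thing. She fixes a finite window $U$ of indices and verifies that her family has VC-dimension at most $k$ on every copy of $U$. For which $k$ does this guarantee consistency in arbitrarily large worlds?

A short argument shows that $k$ must be smaller than the size $\tau(U)$ of the largest generic subset of $U$, and that this suffices. The difficulty is to find the generic sets. In Pęski's examples, they come from products. If indices are customer–movie pairs, every finite set is generic, and $\tau(U)=|U|$. (Coregliano and Malliaris (2025) give a full theory of this kind of learning problem.) If indices are edges of a complete graph, the generic sets are the bipartite graphs, and $\tau(K_n)=\lfloor n^2/4\rfloor$.

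I solve the problem when indices are vectors over a prime field and $G$ preserves a quadratic or a symplectic form. Genericity turns out to be an arithmetic property. Although the geometry is defined modulo $p$, a set is generic exactly when it has a copy on which the scalar product $\sum_i a_ib_i$, computed *in the integers*, is constant.

The next two subsections review earlier work and give an example. Section 2 sets up the model. Section 3 states the results, and Section 4 applies them to spherical sets. The main proofs are in Section 5 and the two appendices.

### 1.1. Geometric Ramsey theory

A finite set is *Ramsey* if every coloring of the space with finitely many colors contains a monochromatic copy of it. Generic sets are Ramsey. In real Euclidean space, Ramsey sets lie on spheres (Erdős et al. 1973), but the converse is false (Pálvölgyi 2026). OpenAI (2026) characterizes the real Ramsey sets by a tensor condition. That work also refutes the conjecture of Leader, Russell, and Walters (2012) that they are the subsets of finite transitive sets.

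Over finite fields, the general positive results require a large field. Lyall, Magyar, and Parshall (2020) treat spherical sets of $k+2$ points in $k$ dimensions. Sun (2023) treats all spherical sets of bounded complexity. In both papers, the field has to grow as the density decreases, whereas genericity concerns a fixed field and all densities.

For a fixed field, Ivanov and Jaffrennou (2025) show that symplectic spaces lack the Ramsey property. Brenner, Hubička, Jahel, and Nešetřil (2026) show that, over $\mathbb F_2$, even a point has infinite Ramsey degree. They color vectors by an integer count modulo powers of two, and the coloring used below is theirs, with $p$ in place of $2$. I show that this coloring is the *only* obstruction, even to the density statement. I am not aware of an earlier characterization of either the Ramsey sets or the generic sets of these geometries.

### 1.2. Example: Pauli errors

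An error on $m$ qubits is a word of length $m$ in the letters $I,X,Z,Y$, which one identifies with $(0,0),(1,0),(0,1),(1,1)\in\mathbb F_2^2$. A symplectic form records whether two errors commute. The statistician wants to predict which errors a device corrects. The natural relabelings are Clifford changes of basis and multiplications by a fixed error. They generate the affine symplectic group.

By Theorem 1, a set of errors is generic if and only if, after a relabeling, all its members contain the same number of letters $Y$. A window of three qubits has 64 errors. By Theorems 2 and 3, ERM is consistent for every family that shatters at most 34 errors in each copy of this window. With 35 in place of 34, there is a family for which no learning rule is consistent.

## 2. MODEL AND ASSUMPTIONS

### 2.1. Local and generic sets

The definitions in this subsection and the next are Pęski's, for binary outcomes and without covariates.

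A group $G$ acts transitively on an infinite set $I$. A *copy* of $S\subseteq I$ is a set $g\cdot S$ with $g\in G$. A finite set $U$ is *local* if any two subsets of $U$ that are copies of each other are related by an element of $G$ that preserves $U$. The action is assumed to be *locally generated*: there are local sets $I_1\subseteq I_2\subseteq\cdots$ such that each finite set has a copy in some $I_n$.

**Definition 1.** A finite $S\subseteq I$ is *generic* if, for each $\varepsilon>0$, some local set $U$ has the property that all its subsets of density at least $\varepsilon$ contain a copy of $S$. For any finite $U$, let $\tau(U)$ be the largest size of a generic subset of $U$.

The stabilizer of a local set $U$ induces a transitive group on $U$. For a uniformly random element $g$ of that group and $A,D\subseteq U$,

$$\mathbb E\,|g\cdot D\cap A|=|D|\,|A|/|U|. \tag{2.1}$$

Hence, if a local set has the property in Definition 1, so does each local set that contains a copy of it.

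### 2.2. Model

A *world* consists of a finite $X\subseteq I$ and outcomes $\omega:X\to\{0,1\}$. The *risk* of a model $\theta:I\to\{0,1\}$ is the fraction of $X$ on which $\theta\ne\omega$. A family $\mathcal M$ of models *shatters* $S$ if it realizes all $2^{|S|}$ patterns on $S$.

A *rule* observes $\omega$ on a uniform sample of $\lceil\gamma|X|\rceil$ indices and returns a model. ERM returns any member of $\mathcal M$ with the fewest errors in the sample. A rule is *consistent* if, for each $\gamma\in(0,1)$, its risk in excess of the smallest risk in $\mathcal M$ tends to zero in probability as $n\to\infty$. The convergence must be uniform over all worlds in which $X$ is a copy of a local set containing $I_n$.

### 2.3. Classical geometries

Fix a prime $p$. Let $\mathbb F=\mathbb F_p$, $H=\mathbb F^2$, $V_m=H^m$, and $V=\bigcup_m V_m$. A vector $x\in V$ is a word whose *letters* are $(a_i,b_i)\in H$. Two words are *anagrams* if they differ by a reordering of letters. Define

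$$Q(x)=\sum_i a_ib_i,\qquad B(x,x')=\sum_i(a_ib_i'-a_i'b_i).$$

Let $\kappa$ be either $Q$ or $B$. The set of indices is $I=V$, and $G$ consists of the affine bijections whose linear part preserves $\kappa$. Every finite quadratic or alternating space over $\mathbb F$ embeds in the corresponding space $V$. For odd $p$, this includes $\mathbb F^n$ with the dot product.

Let $W\subseteq V$ be a finite affine subspace, and let $\kappa_W$ be the restriction of $\kappa$ to its space of directions. For an affine map $\phi:W\to V$, let $\phi^*\kappa$ be the pullback of $\kappa$ by the linear part of $\phi$. By Witt's theorem (Taylor 1992), an injective $\phi$ with $\phi^*\kappa=\kappa_W$ extends to an element of $G$. If $W$ and $\phi(W)$ lie in $V_m$, the extension can be chosen to preserve $V_m$. Thus the sets $V_m$ are local, and I take $I_n=V_n$.

Let $\mathcal L$ be the finite set of affine maps $W\to H$. An affine map $\phi:W\to V_N$ is a list $(L_1,\dots,L_N)$ of elements of $\mathcal L$, and $\phi^*\kappa=\sum_iL_i^*\kappa$.

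Write $\bar a\in\{0,\dots,p-1\}$ for the integer that represents $a\in\mathbb F$. The *score* of a word is the integer

$$\sigma(x)=\sum_i\bar a_i\bar b_i.$$

**Definition 2.** A *certificate* for $S\subseteq W$ is a list of integers $(c_L)_{L\in\mathcal L}$ such that

$$\sum_Lc_L\,L^*\kappa=\kappa_W\qquad\text{and}\qquad \sum_Lc_L\,\sigma(L(s))\ \text{ is the same for all }s\in S.$$

A constant map has pullback zero, and the constant map $(1,1)$ has score one. So the common value can always be made zero. Finding a certificate amounts to solving a finite system of linear equations and congruences in integers.

## 3. GENERIC SETS AND RESULTS

### 3.1. Characterization of generic sets

**Theorem 1.** *For any prime $p$, either form $\kappa$, and any nonempty $S\subseteq W$, the following are equivalent.*

- *(a) $S$ is generic.*
- *(b) $S$ is Ramsey.*
- *(c) The score is constant on some copy of $S$.*
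- *(d) Some copy of $S$ consists of anagrams of one word.*
- *(e) $S$ has a certificate.*

In particular, genericity is decidable. Pęski's sufficient condition also becomes explicit: it holds if and only if, for some $m$ and $k$, the family shatters no copy of $\{x\in V_m:\sigma(x)=k\}$. The proof is in Section 5.2.

### 3.2. The largest generic sets

**Theorem 2.** *Let $m\ge1$.*

1. *If $p=2$, the two forms have the same generic sets, and*
$$\tau(V_m)=\binom{2m+1}{m}.$$
2. *If $p$ is odd and $\kappa=Q$, then*
$$\frac{p^{2m-1}}{5\sqrt m}\le\tau(V_m)\le\frac{3p^{2m-1}}{\sqrt m}.$$
3. *If $p$ is odd and $\kappa=B$, every finite set is generic, and $\tau(V_m)=p^{2m}$.*

Part 1 is an analogue of Sperner's theorem: the maximum is attained by a middle layer of a cube. Part 3 says that, in odd characteristic, every dense subset of a large symplectic space contains a translate of a nondegenerate subspace of any prescribed even dimension. The proof is in Section 5.3.

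Both theorems are proved for prime fields only. I do not determine the sharp constant in part 2.

### 3.3. Sufficient and necessary conditions for learning

Say that a family is *$(U,k)$-bounded* if it shatters no set of more than $k$ points that lies in a copy of $U$.

**Theorem 3.** *Take any transitive, locally generated action and any finite $U\subseteq I$. If $k<\tau(U)$, ERM is consistent for every $(U,k)$-bounded family. If $k\ge\tau(U)$, there is a $(U,k)$-bounded family for which no rule is consistent.*

The first claim follows from Pęski's Theorem 1, and I include a short proof. His converse assumes that the action is *tight*, that is, that $\tau(U)/|U|$ is bounded away from zero. The second claim needs no such assumption. This matters here, because the ratio tends to zero in parts 1 and 2 of Theorem 2.

*Proof.* Let $k<\tau(U)$. The family shatters no copy of a largest generic subset of $U$. Hence, for each $\varepsilon\in(0,1)$ and all large $n$, it has VC-dimension less than $\varepsilon|X|$ on every admissible $X$. By the Sauer–Shelah lemma, it has at most $\exp(\varepsilon(1-\log\varepsilon)|X|)$ restrictions to $X$. By Hoeffding's inequality, the probability that some empirical risk differs from the true risk by more than $\delta$ is at most

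$$2\exp\big((\varepsilon(1-\log\varepsilon)-2\gamma\delta^2)|X|\big).$$

For small $\varepsilon$, this tends to zero.

Let $k\ge\tau(U)$, and let $S_1,\dots,S_r$ be the subsets of $U$ that are not generic. Call a finite set *free* if it contains no copy of any $S_j$. Let $\mathcal M$ consist of the indicators of free sets. A shattered set is free. If it lies in a copy of $U$, it is therefore generic, so $\mathcal M$ is $(U,k)$-bounded.

For each $j$, there is $\varepsilon_j>0$ such that every $I_n$ has a subset of density at least $\varepsilon_j$ with no copy of $S_j$. Move these subsets by independent random elements of the stabilizer of $I_n$ and intersect them. By (2.1), $I_n$ has a free subset $D_n$ of density at least $\varepsilon=\prod_j\varepsilon_j$.

Let $\omega$ be the indicator of a uniformly random subset of $D_n$, and let $\gamma=\varepsilon/2$. The smallest risk in $\mathcal M$ is zero. Any rule errs with probability $1/2$ at each unsampled point of $D_n$. So for some $\omega$, its expected risk is at least $\varepsilon/4-o(1)$. ∎

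## 4. APPLICATION: SPHERICAL SETS

Let $p$ be odd and $\kappa=Q$. A set is *spherical* if $Q(x-v)$ is constant on it for some $v$. Generic sets are spherical, because $\sigma\equiv Q\pmod p$. The sphere $\{Q=0\}\subseteq V_m$ has more than $p^{2m-1}$ points, so by Theorem 2 it is not generic when $m\ge9$, whatever the prime. On small sets, however, the integer obstruction disappears, in agreement with the results for large fields.

**Corollary 1.** *A set of at most $p$ points is generic if and only if it is spherical.*

*Proof.* For any affine function $\ell:W\to\mathbb F$,

$$p\cdot\mathbf 1\{\ell=0\}=\sigma(1,1)-\sigma(\ell,1)+\sigma(\ell-1,1), \tag{4.1}$$

and the three maps on the right have pullback zero.

Let $S$ be spherical with $|S|\le p$. After a translation, $\sigma=k+pz$ on $S$, for an integer $k$ and some $z\in\mathbb Z^S$. Over $\mathbb F$, the functions $\mathbf 1\{\ell=0\}$ span all powers of affine functions. Hence they span all polynomials of degree less than $p$, and so all functions on $S$. Their integer span therefore has finite index prime to $p$ in $\mathbb Z^S$, and contains $Nz$ for some $N\equiv1\pmod p$.

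Take the letters of the inclusion $W\to V$, each with coefficient $N$, and use (4.1) to subtract $pNz$. The result is a certificate. ∎

## 5. PROOFS

### 5.1. Two auxiliary results

Write $\mathbb T=\mathbb R/\mathbb Z$, $e(x)=\exp(2\pi ix)$, and $\Delta_hP(x)=P(x+h)-P(x)$. A map $P$ from a vector space to $\mathbb T$ is a *polynomial of degree at most $d$* if all its differences of order $d+1$ vanish. Let $\operatorname{Aff}(W,E)$ be the vector space of affine maps from $W$ to $E$.

The first result turns a correlation into an exact identity. It is proved in Appendix A.

**Proposition 1.** *For each nonempty $S\subseteq W$ and $\varepsilon>0$, there is a constant $C$ with the following property. Let $E$ be a finite $\mathbb F$-vector space, let $\beta:\operatorname{Aff}(W,E)\to\mathbb T$ have degree at most two, and let $f_s:E\to\mathbb C$ satisfy $|f_s|\le1$. Suppose that*

$$\Big|\mathbb E_\phi\, e(\beta(\phi))\prod_{s\in S}f_s(\phi(s))\Big|\ge\varepsilon.$$

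*Then there are a subspace $E'$ of codimension at most $C$ and functions $P_s:E\to\mathbb T$ such that*

$$\beta(\phi)=\sum_{s\in S}P_s(\phi(s))\quad\text{for every }\phi\in\operatorname{Aff}(W,E').$$

The second result bounds the size of sets of anagrams. It is proved in Appendix B.

**Proposition 2.** *Let $\kappa=Q$. If $S\subseteq V_m$ has a copy that consists of anagrams, then $|S|$ is at most the number of points of $\{0,\dots,p-1\}^{2m}$ with coordinate sum $m(p-1)$ or $m(p-1)+1$.*

### 5.2. Proof of Theorem 1

A certificate balances a single statistic, the score. The first lemma shows that one can then balance the frequency of every letter.

**Lemma 1.** *If $S$ has a certificate, there are integers $w_L$ such that*

$$\sum_Lw_L\,L^*\kappa=\kappa_W\qquad\text{and}\qquad\sum_{L:\,L(s)=h}w_L=0\quad\text{for all }s\in S,\ h\in H. \tag{5.1}$$

*Proof.* Let $\zeta=e(1/p)$. For $j\ne0$ in $\mathbb F$, one has $\sum_a\bar a\zeta^{-ja}=p/(\zeta^{-j}-1)$. Fourier inversion, after subtracting the value at $a=0$, gives

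$$\bar a(\zeta-1)=\sum_{j\ne0}\frac{\zeta-1}{\zeta^{-j}-1}\,(\zeta^{ja}-1).$$

Since $\zeta$ is a power of $\zeta^{-j}$, each fraction is an integer polynomial in $\zeta$. Replace $\zeta$ by a variable $X$. The identity also holds at $X=1$, and so it holds in $\mathbb Z[X]/(X^p-1)$. Thus there are integers $r_{j,k}$, indexed by $j,k\in\mathbb F$, with

$$\sum_{j,k}r_{j,k}X^{ja+k}=\bar a(X-1)\quad\text{for all }a\in\mathbb F. \tag{5.2}$$

Applying the additive map $X^b\mapsto b\in\mathbb F$ and comparing the coefficients of $a$ gives $\sum r_{j,k}\,j=1$ in $\mathbb F$.

Take a certificate with common value zero. Replace each $L=(u,v)$ by the maps $(ju+k,\,j'v+k')$, with weights $c_Lr_{j,k}r_{j',k'}$. Let $w$ collect these weights. For either form, such a map has pullback $jj'L^*\kappa$, so the total pullback is unchanged.

Encode the letter $(a,b)$ as $X^aY^b$ in $\mathbb Z[X,Y]/(X^p-1,Y^p-1)$. By (5.2), the weighted sum of the letters at $s\in S$ is

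$$\sum_Lc_L\,\sigma(L(s))\,(X-1)(Y-1)=0.$$

This is the second part of (5.1). ∎

For $D\subseteq V_n$, a uniform $\phi\in\operatorname{Aff}(W,V_n)$, and a form $\xi$ on the directions of $W$, let

$$\nu_D(\xi)=\Pr\big(\phi(S)\subseteq D\text{ and }\phi^*\kappa=\xi\big).$$

**Lemma 2.** *For each $\varepsilon>0$, there is $c>0$ such that $\nu_D(0)\ge c$ for all $n$ and all $D\subseteq V_n$ of density at least $\varepsilon$.*

*Proof.* Let $r=\dim W$. By Furstenberg and Katznelson (1985), there is $M$ such that every subset of $\mathbb F^M$ of density at least $\varepsilon/2$ contains an affine subspace of dimension $2r+1$. Any quadratic or alternating form over $\mathbb F$ in dimension $2r+1$ vanishes on a subspace of dimension $r$.

Let $\Phi:\mathbb F^M\to V_n$ be a uniform affine map. With probability at least $\varepsilon/2$, the set $\Phi^{-1}(D)$ has density at least $\varepsilon/2$. In that event, some injective affine $\psi:W\to\mathbb F^M$ satisfies $\Phi\psi(W)\subseteq D$ and $(\Phi\psi)^*\kappa=0$. For each fixed injective $\psi$, the map $\Phi\psi$ is uniform. A union bound gives $\nu_D(0)\ge\frac\varepsilon2p^{-M(r+1)}$. ∎

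**Lemma 3.** *If $S$ has a certificate, then $\max_{D\subseteq V_n}|\nu_D(\kappa_W)-\nu_D(0)|\to0$ as $n\to\infty$.*

*Proof.* The forms of the same kind as $\kappa$ on the directions of $W$ make up a finite abelian group. By Fourier inversion on this group, it suffices to show that

$$\mathbb E_\phi\,e(\chi(\phi^*\kappa))\prod_{s\in S}\mathbf 1_D(\phi(s))\to0$$

uniformly in $D$, for each homomorphism $\chi$ to $\mathbb T$ with $\chi(\kappa_W)\ne0$.

Suppose not. The function $\phi\mapsto\chi(\phi^*\kappa)$ has degree at most two. By Proposition 1, for arbitrarily large $n$ there are functions $P_s$ and a subspace $E'\subseteq V_n$ of codimension at most $C$ such that

$$\chi(\phi^*\kappa)=\sum_sP_s(\phi(s))\quad\text{for all }\phi\in\operatorname{Aff}(W,E').$$

Write $V_n=\mathbb F^n\times\mathbb F^n$, separating the $a$-coordinates from the $b$-coordinates. The space $E'$ meets each factor in codimension at most $C$. If $n>2C$, it contains vectors $(\mathbf a,0)$ and $(0,\mathbf b)$ with $\mathbf a\cdot\mathbf b=1$. Then $\iota(a,b)=(a\mathbf a,b\mathbf b)$ maps $H$ into $E'$ and preserves $\kappa$. By (5.1),

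$$\chi(\kappa_W)=\sum_Lw_L\,\chi((\iota L)^*\kappa)=\sum_{s\in S}\sum_Lw_LP_s(\iota L(s))=0.$$

This is a contradiction. ∎

I now prove the theorem. The implications (a)⇒(b) and (d)⇒(c) are immediate. If the score is constant on $g\cdot S$, the multiplicities of the letters of $g|_W$ form a certificate. This gives (c)⇒(e).

*(b)⇒(e).* Let $\Lambda\subseteq\mathbb Z^S$ be the group generated by the functions $s\mapsto\sigma(L(s))$. It contains the constants. Let $N$ be the order of the torsion subgroup of $\mathbb Z^S/\Lambda$, and color $V$ by $\sigma$ modulo $pN$. A monochromatic copy $g\cdot S$ satisfies

$$\sigma(g\cdot s)=k+pNz(s)$$

for an integer $k$ and some $z\in\mathbb Z^S$. Then $pNz\in\Lambda$. Hence $z$ is torsion modulo $\Lambda$, and $Nz=\sum_Lc'_L\,\sigma\circ L$ for some integers $c'_L$. If $c_L$ are the multiplicities of the letters of $g|_W$, then $(c_L-pc'_L)$ is a certificate.

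*(e)⇒(d).* Choose $K$ such that all the numbers $w_L+pK$ are positive. Let $\phi$ be the map that lists each $L\in\mathcal L$ with this multiplicity. It is injective, and $\phi^*\kappa=\kappa_W$. By (5.1), each letter occurs exactly $pK|\mathcal L|/p^2$ times in $\phi(s)$, for every $s\in S$. So $\phi(S)$ is a copy of $S$ that consists of anagrams.

*(e)⇒(a).* Let $D\subseteq V_n$ have density at least $\varepsilon$. By Lemmas 2 and 3, $\nu_D(\kappa_W)\ge c/2$ once $n$ is large, uniformly in $D$. The probability that $\phi$ is not injective tends to zero. Hence some injective $\phi$ with $\phi^*\kappa=\kappa_W$ maps $S$ into $D$. ∎

### 5.3. Proof of Theorem 2

*Part 1.* Let $p=2$. The polarization of $Q$ is $B$, so a certificate for $Q$ is a certificate for $B$. Conversely, take a certificate for $B$. The quadratic form $Q_W-\sum c_LL^*Q$ has polarization zero, so it is the square of the linear part of an affine function $\ell$. The map $(\ell,\ell+1)$ has this form as its pullback and has score zero everywhere. Adding it gives a certificate for $Q$. Thus the two forms have the same generic sets.

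Theorem 1 and Proposition 2 give

$$\tau(V_m)\le\binom{2m}{m}+\binom{2m}{m+1}=\binom{2m+1}{m}.$$

For the lower bound, consider the vectors of even weight in $\mathbb F_2^{2m+1}$. On this space, the dot product is alternating and nondegenerate, so the space can be identified with $(V_m,B)$. Let $k$ be the even one of $m$ and $m+1$, and let $S$ consist of the $\binom{2m+1}{m}$ vectors of weight $k$.

Give coefficient one to each map $x\mapsto(x_i,x_j)$ with $i<j$. The total score on $S$ is $\binom k2$. The total pullback is $\sum_{i\ne j}x_ix'_j=x\cdot x'$. So $S$ has a certificate.

*Part 2.* Mattner and Roos (2007, inequality (5)) show that a sum of $n$ independent uniform variables on $\{0,\dots,p-1\}$ takes each value with probability less than $2\sqrt{2/\pi}/(p\sqrt n)$. With $n=2m$, Theorem 1 and Proposition 2 give the upper bound.

For the lower bound, write $Q=\sum_{j=1}^{2m}\lambda_j\ell_j^2$ on $V_m$, where the linear forms $\ell_j$ are independent. Define the integer-valued function

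$$f=\sum_{j=1}^{2m}\overline{\lambda_j\ell_j^2}.$$

Its $j$th summand differs from $\sigma(\lambda_j\ell_j,\ell_j)$ by $p$ times an integer function of $\ell_j$. By (4.1), every level set of $f$ has a certificate.

The summands are independent and lie in $[0,p]$, so $f$ has variance at most $mp^2/2$. By Chebyshev's inequality, $f$ is within $p\sqrt{2m}$ of its mean with probability at least $3/4$. Hence some level set has density at least

$$\frac{3}{4(2p\sqrt{2m}+1)}\ge\frac1{5p\sqrt m}.$$

*Part 3.* Let $S=W=V_m$. Exchanging the two coordinates of a letter preserves its score and changes the sign of $B$. For each $i\le m$, give coefficient $(p+1)/2$ to the map $(a_i,b_i)$ and coefficient $-(p+1)/2$ to the map $(b_i,a_i)$. The total score is zero, and the total pullback is $(p+1)B=B$. So $V_m$ is generic, and so are its subsets. ∎

## APPENDIX A. PROOF OF PROPOSITION 1

### A.1. Tools

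The Gowers norms $\|f\|_{U^k}$ are nondecreasing in $k$, and $\|f\|_{U^1}=|\mathbb Ef|$. If $P$ has degree at most $d$, then

$$\partial^dP(h_1,\dots,h_d)=\Delta_{h_1}\cdots\Delta_{h_d}P$$

does not depend on the base point and is additive in each $h_i$. Moreover, $\|e(P)\|_{U^d}^{2^d}=\mathbb E\,e(\partial^dP)$.

I use two published results. Their constants may depend on $p$, but not on the finite vector space $E$.

**Inverse theorem** (Tao and Ziegler 2012). *For each $k$ and $\varepsilon>0$, there is $\delta>0$ such that, if $|f|\le1$ and $\|f\|_{U^k}\ge\varepsilon$, then $|\mathbb E f e(P)|\ge\delta$ for some polynomial $P:E\to\mathbb T$ of degree less than $k$.*

**Regularity lemma.** *For all integers $c,d$ and each nonincreasing $\eta:\mathbb N\to(0,1)$, there is $K$ with the following property. Given $c$ polynomials on $E$ of degree at most $d$, there is an additive group $\mathcal P$ of at most $K$ polynomials, of degree at most $d$ and vanishing at zero, such that:*

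- *each given polynomial is a function of the values $(P(x))_{P\in\mathcal P}$;*
- *each nonzero $P\in\mathcal P$ satisfies $\|e(P)\|_{U^{\deg P}}\le\eta(|\mathcal P|)$.*

This is the polynomial regularity lemma of Bhattacharyya et al. (2013, Section 2), combined with the theorem of Tao and Ziegler (2012) that a polynomial of high rank has small Gowers norm. The group $\mathcal P$ is generated by the polynomials of the regular factor.

### A.2. Reduction to polynomials

Let $T$ be the average in the proposition, and let $k=|S|+2$. The usual generalized von Neumann argument gives

$$|T|\le\|f_s\|_{U^k}\quad\text{for each }s\in S. \tag{A.1}$$

Indeed, choose affine functions $\lambda_1,\dots,\lambda_k:W\to\mathbb F$ that equal one at $s$, such that each other point of $S$ is a zero of one of them. Replace $\phi$ by $\phi+\sum_i\lambda_ih_i$ and average over $h_i\in E$. The factor at $s$ becomes $f_s(\phi(s)+\sum_ih_i)$. Each other factor $f_{s'}$ omits some $h_i$. Since the differences of $\beta$ of order $k$ vanish, $e(\beta)$ is also a product of unimodular factors that each omit some $h_i$. Applying the Cauchy–Schwarz inequality $k$ times yields (A.1).

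Fix $s$. Let $F(x)$ be the conditional expectation, given $\phi(s)=x$, of the product of all factors in $T$ other than $f_s$. Then $T=\mathbb Ef_sF$. Apply (A.1) with the complex conjugate of $F$ in place of $f_s$ to get

$$\varepsilon^2\le\mathbb E|F|^2\le\|F\|_{U^k}.$$

By the inverse theorem, $f_s$ can be replaced by a polynomial phase of degree less than $k$, and $|T|$ stays bounded away from zero. Do this for each $s$ in turn. At the end, $|T|\ge\delta$ for some $\delta=\delta(p,|S|,\varepsilon)\in(0,1)$.

Apply the regularity lemma to these $|S|$ polynomials, with $\eta(N)=\frac12\delta N^{-|S|}$. Evaluation at $x\in E$ is a character of $\mathcal P$. By Fourier expansion on the dual group, each of the phases is a combination of the functions $e(P)$, $P\in\mathcal P$, with coefficients of modulus at most one. Hence there are $P_s\in\mathcal P$ such that $R(\phi)=\sum_sP_s(\phi(s))$ satisfies

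$$|\mathbb E\,e(\beta-R)|\ge\delta|\mathcal P|^{-|S|}. \tag{A.2}$$

Since $\beta$ has degree at most two,

$$\|e(R)\|_{U^3}=\|e(\beta-R)\|_{U^3}>\eta(|\mathcal P|). \tag{A.3}$$

### A.3. Degree reduction

The next lemma is a variant of the near-orthogonality theorem of Bhattacharyya et al. (2013).

**Lemma 4.** *$R$ has degree at most two.*

*Proof.* Identify $W$ with $\mathbb F^r$, and write $\phi(t)=x_0+\sum_jt_jx_j$. Newton's formula gives

$$R(\phi)=\sum_{\alpha\in\{0,\dots,p-1\}^r}\Delta_{x_1}^{\alpha_1}\cdots\Delta_{x_r}^{\alpha_r}R_\alpha(x_0),\qquad R_\alpha=\sum_{s\in S}\prod_j\binom{\bar s_j}{\alpha_j}P_s\in\mathcal P.$$

Discard the terms with $R_\alpha=0$ or $\deg R_\alpha<|\alpha|=\sum_j\alpha_j$, which vanish. Each remaining term is an integer combination of the values $R_\alpha(\phi(t))$, so its degree in $\phi$ is at most $\deg R_\alpha$.

Suppose that the largest degree $d$ of a remaining $R_\alpha$ is at least three. Among the remaining terms with $\deg R_\alpha=d$, choose one with $|\alpha|$ minimal. Evaluate $\partial^dR$ in directions $\lambda_1h_1,\dots,\lambda_dh_d$, where $h_i\in E$. Here $\alpha_j$ of the functions $\lambda_i$ are the coordinate $t_j$, and the other $d-|\alpha|$ are the constant one.

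Terms of lower degree contribute nothing. A remaining term $\alpha'$ with $\deg R_{\alpha'}=d$ contributes $\partial^dR_{\alpha'}(h_1,\dots,h_d)$ times an integer. That integer is the finite difference of order $\alpha'$, at zero, of the monomial $\prod_jt_j^{\alpha_j}$. It vanishes unless $\alpha'\le\alpha$ in each coordinate. By minimality,

$$\partial^dR(\lambda_1h_1,\dots,\lambda_dh_d)=\Big(\prod_j\alpha_j!\Big)\,\partial^dR_\alpha(h_1,\dots,h_d).$$

The factorials are invertible modulo $p$ and can be absorbed into $h_1$.

For a multi-additive map $\Psi$, the mean $\mathbb E\,e(\Psi)$ is the probability, over all arguments but one, that $\Psi$ vanishes identically in the remaining argument. Restricting that argument to a subspace cannot decrease this probability. Restricting the $d$ arguments in turn gives

$$\|e(R)\|_{U^3}\le\|e(R)\|_{U^d}\le\|e(R_\alpha)\|_{U^d}\le\eta(|\mathcal P|).$$

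This contradicts (A.3). ∎

### A.4. End of the proof

By Lemma 4, $\rho=\beta-R$ has degree at most two. Let $Z$ be the radical of $\partial^2\rho$. For $\psi\notin Z$, the average of $e(\rho(\phi+\psi)-\rho(\phi))$ over $\phi$ is zero. Hence, by (A.2),

$$\Pr(\psi\in Z)\ge|\mathbb E\,e(\rho)|^2\ge\delta^2K^{-2|S|}.$$

On $Z$, the function $\rho-\rho(0)$ is additive, and its kernel $Z'$ has index at most $p$. So $Z'$ has bounded codimension in $\operatorname{Aff}(W,E)$.

Let $E'$ consist of those $h\in E$ for which the maps $h,t_1h,\dots,t_rh$ all lie in $Z'$. Its codimension is at most $(r+1)\operatorname{codim}Z'$. On $\operatorname{Aff}(W,E')\subseteq Z'$, one has $\beta=R+\rho(0)$. Adding the constant $\rho(0)$ to one of the $P_s$ completes the proof. ∎

## APPENDIX B. PROOF OF PROPOSITION 2

The proof bounds $|S|$ through the leading forms of polynomials that vanish on $S$, as in the Hilbert function method (see Smolensky 1993). These leading forms turn out to be the divided powers of $Q$, whichever copy of $S$ is used.

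### B.1. Leading forms

Let

$$A=\mathbb F[a_1,b_1,\dots,a_m,b_m]/(a_j^p,b_j^p:j\le m),\qquad \operatorname{ex}(z)=\sum_{i<p}z^i/i!.$$

Define $\Gamma_k\in A$ by $\prod_j\operatorname{ex}(ta_jb_j)=\sum_k\Gamma_kt^k$. Let $J$ be the ideal generated by the $\Gamma_k$ with $k\ge1$.

**Lemma 5.** $|S|\le\dim A/J$.

*Proof.* Every linear form $v$ satisfies $v^p=0$ in $A$. The polynomial $\operatorname{ex}(z+z')-\operatorname{ex}(z)\operatorname{ex}(z')$ has only terms of degree at least $p$. Hence, for linear forms $u,u',v$,

$$\operatorname{ex}(t(u+u')v)=\operatorname{ex}(tuv)\operatorname{ex}(tu'v)\quad\text{in }A[t].$$

The same holds in the second argument. Expanding in coordinates shows that, for linear forms $u_i,v_i$, the product $\prod_i\operatorname{ex}(tu_iv_i)\in A[t]$ depends only on the quadratic form $\sum_iu_iv_i$.

Suppose that $g\cdot S$ consists of anagrams, and let $(u_i,v_i)$ be the letters of $g|_{V_m}$. These are pairs of affine functions. The coefficient $F_k$ of $t^k$ in $\prod_i\operatorname{ex}(tu_iv_i)$ is a polynomial of degree at most $2k$. It is symmetric in the letters, and so it is constant on $S$. Its part of degree $2k$ comes from the linear parts of $u_i$ and $v_i$. Since $g^*Q=Q$, the image of that part in $A$ is $\Gamma_k$.

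Also, $a_j^p=a_j$ and $b_j^p=b_j$ on $S$. Thus $A/J$ is the quotient of the polynomial ring by homogeneous polynomials, each of which agrees on $S$ with a polynomial of lower degree. By induction on degree, any monomials that form a basis of $A/J$ span all functions $S\to\mathbb F$. ∎

### B.2. Translation-invariant polynomials

For nonnegative integers $d=(d_1,\dots,d_m)$, let $\mathcal T(d)$ be the space of $f\in\mathbb F[z_1,\dots,z_m]$ that have degree at most $d_j$ in $z_j$ and satisfy the formal identity

$$f(z_1+t,\dots,z_m+t)=f(z_1,\dots,z_m).$$

Let $N(d)$ be the number of integer vectors $i$ with $0\le i_j\le d_j$ and $\sum_j(2i_j-d_j)\in\{0,1\}$. The next proof is the classical Clebsch–Gordan filtration, which works in every characteristic.

**Lemma 6.** $\dim\mathcal T(d)\le N(d)$.

*Proof.* If $m=1$, both sides equal one. For $m\ge2$, filter $\mathcal T(d)$ by the power of $z_1-z_2$ that divides $f$. If $f=(z_1-z_2)^kh$, then $h$ is translation invariant, and

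$$h|_{z_1=z_2}\in\mathcal T(d_1+d_2-2k,d_3,\dots,d_m).$$

This restriction vanishes exactly when $f$ lies in the next step of the filtration. Therefore,

$$\dim\mathcal T(d)\le\sum_{k=0}^{\min(d_1,d_2)}\dim\mathcal T(d_1+d_2-2k,d_3,\dots,d_m).$$

The numbers $N(d)$ satisfy the same recursion with equality. Indeed, the multiset of sums $(2i_1-d_1)+(2i_2-d_2)$ is the union of the progressions $\{-l,-l+2,\dots,l\}$ over the values $l=d_1+d_2-2k$. The lemma follows by induction on $m$. ∎

### B.3. End of the proof

Put $y_j=a_jb_j$. As a module over $\mathbb F[y_1,\dots,y_m]$, the algebra $A$ is a direct sum with one summand $M_\mu$ for each monomial $\mu$ that no $y_j$ divides. Let $p-1-d_j$ be the degree of $\mu$ in $(a_j,b_j)$. Then

$$M_\mu\cong\mathbb F[y_1,\dots,y_m]/(y_j^{d_j+1}:j\le m).$$

Each $\Gamma_k$ is a polynomial in the $y_j$. So $A/J$ is the direct sum of the spaces $M_\mu/\sum_{k\ge1}\Gamma_kM_\mu$.

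Let $y_j$ act as $\partial/\partial z_j$ on the polynomials $f$ of degree at most $d_j$ in each $z_j$. The pairing $\langle h,f\rangle=(hf)(0)$ with $M_\mu$ is perfect, because $d_j<p$. Taylor's formula reads

$$f(z_1+t,\dots,z_m+t)=\sum_kt^k\,\Gamma_kf.$$

Hence the annihilator of $\sum_{k\ge1}\Gamma_kM_\mu$ is $\mathcal T(d)$. By Lemma 6, $M_\mu$ contributes at most $N(d)$ to $\dim A/J$.

Finally, the monomial $\mu\prod_jy_j^{i_j}$ has degree $m(p-1)+\sum_j(2i_j-d_j)$. So $N(d)$ counts the monomials of $M_\mu$ of degree $m(p-1)$ or $m(p-1)+1$. Summing over $\mu$ and applying Lemma 5 proves the proposition. ∎
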